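\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\operatorname{KL}}

\title{PAC-Bayes Bounds for Heavy-Tailed Martingales\\ with All Convex Penalties at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haddouche and Guedj proved a time-uniform PAC-Bayes bound for square-integrable martingales in which every increment pays a quadratic penalty. Later bounds use other constants or other moments, but they too fix the shape of the penalty before the data arrive. We prove a bound that needs only a first moment and holds simultaneously for all times, all posteriors, all temperatures and \emph{all admissible pairs of convex penalties}. Admissibility is exactly the condition under which a single pair gives a valid bound. The cost of this infinite-dimensional adaptation is to replace the complexity term $K$ by $K+C\sqrt K$, where $C$ is universal, and we show that the order $\sqrt K$ is necessary. We also show that the optimised bound is asymptotically unimprovable, leading constant included, among all bounds expressed through the KL divergence and finitely many cumulative convex moments of the increments.
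\end{abstract}

\section{Introduction}

A PAC-Bayes bound controls the generalisation gap of every posterior distribution over predictors through its divergence from a prior. The first such bounds assumed independent data and bounded losses \citep{mcallester,catoni07}. \citet{seldin} replaced independence by a martingale structure, and \citet{ks} replaced boundedness by second moments.

\citet[Theorem 2.1]{hg} relaxed both assumptions together. Consider square-integrable martingales $M_m(h)$ indexed by predictors $h$, with total and predictable quadratic variations $[M]_m$ and $\langle M\rangle_m$. For a fixed prior $P$ and a fixed $\lambda>0$, they showed that with probability at least $1-\delta$, for all $m$ and all posteriors $Q$,
\begin{equation}\label{eq:hg}
|M_m(Q)|\le\frac{\KL(Q,P)+\log(2/\delta)}{\lambda}+\frac\lambda2\big([M]_m(Q)+\langle M\rangle_m(Q)\big).
\end{equation}
Here and below, an argument $Q$ means an average over $h\sim Q$.

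The quadratic terms of \eqref{eq:hg} suit some tails only. They may be infinite, and they overcharge isolated large increments. The best replacement depends on the tails, on the sample and on the posterior, so it cannot be identified in advance. We show that it can be selected afterwards, and we determine the order of what this costs.

\subsection{Understanding supermartingale bounds: the usual route of proof}

\subsubsection{Two building blocks}

The proof of \eqref{eq:hg} rests on two classical facts, which we also use.

\begin{lemma}[Change of measure; \citealp{dv}]\label{l:dv}
For probability measures $Q,P$ and any $Q$-integrable $\Phi$ with values in $[-\infty,\infty)$, we have $\E_Q[\Phi]\le\KL(Q,P)+\log\E_P[e^\Phi]$ whenever $\KL(Q,P)<\infty$.
\end{lemma}

\begin{lemma}[\citealp{ville}]\label{l:ville}
A nonnegative supermartingale with $Z_0\le1$ satisfies $\mathbb P(\exists m:Z_m>1/\delta)\le\delta$.
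\end{lemma}

\subsubsection{From a scalar inequality to a complete bound}

The supermartingale comes from a scalar inequality. For \eqref{eq:hg} it is $e^{x-x^2/2}\le1+x+x^2/2$, as in \citet{bt08}. Related work varies this scheme in three ways.

\begin{itemize}
\item \textbf{Other supermartingales.} The framework of \citet{cwr} accepts any nonnegative supermartingale. The one of \citet{delyon} turns the last term of \eqref{eq:hg} into $\frac\lambda6([M]_m+2\langle M\rangle_m)$. Further choices appear in \citet{fgl,bt19,howard20}.
\item \textbf{Other moments.} \citet{rrts} treat iid nonnegative losses with a $p$-th moment. Outside PAC-Bayes, \citet{chen} and \citet{wr} extend the influence function of \citet{catoni12} to $p<2$.
\item \textbf{Tuning.} Mixtures and grids allow $\lambda$ to depend on the data \citep{dkl,bals,howard21,jang,rts}. For a known moment constraint, \citet{ajk} mix over a finite-dimensional family of supermartingales.
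\end{itemize}
A separate line of work changes the divergence \citep{kjwjo}. We keep the KL divergence and address three questions.

\paragraph{Which penalties are valid?}
Call \emph{penalty} a convex function $\phi:\R\to[0,\infty)$ with $\phi(x)=o(|x|)$ as $x\to0$. For $\lambda>0$ and penalties $\phi,\psi$, call the triple $(\lambda,\phi,\psi)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
e^{\lambda(x-\phi(x))}\le1+\lambda\big(x+\psi(x)\big)\qquad\text{for all }x\in\R.
\end{equation}
The usual proof works for any admissible triple, with $\phi$ in place of the empirical square and $\psi$ in place of the predictable one. We will see that no other triple gives a valid bound.

\paragraph{Can the penalties depend on the data?}
The admissible triples form an infinite-dimensional class of unbounded functions, so the tuning methods above do not cover them. Our main theorem shows that the answer is yes. To our knowledge, no earlier martingale bound is uniform over this class, even for a single martingale.

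\paragraph{Could a bound of another form be better?}
We show that it cannot be better to first order, as long as it is a function of the KL divergence and of cumulative convex moments.

\subsection{Originality of our approach}

We apply the change of measure twice: once over predictors, and once over the test function that defines the supermartingale. Shrinking every bet by a factor $1-\eta$ costs about $\eta K$, but it also creates slack, by strict convexity of the exponential. We build one prior over test functions that approximates every admissible triple within this slack, at a net cost $O(1/\eta)$. Taking $\eta\approx K^{-1/2}$ gives the result.

\paragraph{How is the prior built?}
Near the origin we perturb the test function by a time-changed Brownian motion. The right tail is the difficult part, since it contains infinitely many scales. There we describe the test function only on the cells of an adaptive dyadic partition that contain an observation, and the slack at those observations pays for the description.

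Shrinking a bet towards a safe one is familiar from universal portfolios \citep{cover}, and Gaussian perturbation is a standard PAC-Bayes device \citep{cg}. We also need the metric entropy of convex functions.

\begin{lemma}[\citealp{bron}; see \citealp{vw}, Corollary 2.7.10]\label{l:bron}
There is a constant $C_B$ with the following property. For each $\varepsilon\in(0,1]$ there is a set $\mathcal N_\varepsilon$ of at most $\exp(C_B\varepsilon^{-1/2})$ continuous functions on $[0,1]$ such that every convex or concave $1$-Lipschitz function $u:[0,1]\to[0,2]$ satisfies $u-\varepsilon\le\nu\le u$ for some $\nu\in\mathcal N_\varepsilon$.
\end{lemma}
This one-sided form is obtained by shifting a uniform $\varepsilon/2$-net down by $\varepsilon/2$.

\subsection{Contributions and outline}

\begin{itemize}
\item Theorem~\ref{th:main} extends \eqref{eq:hg} to integrable increments and makes it uniform over all admissible triples, at an additive cost $O(\sqrt K)$.
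\item Theorem~\ref{th:complete} shows that the optimised bound has the best leading constant under any finite list of convex moment constraints. Theorem~\ref{th:price} shows that the cost cannot be $o(\sqrt K)$.
\end{itemize}

Section~\ref{sec:main} contains the main theorem and its parameter-free and batch forms. Section~\ref{sec:opt} contains the two optimality results. Sections~\ref{sec:online} and~\ref{sec:bandit} treat online learning and bandits. Appendix~\ref{app:triples} lists admissible triples and recovers earlier bounds, and Appendix~\ref{app:proofs} holds the remaining proofs.

\section{A PAC-Bayesian bound for integrable martingales}\label{sec:main}

\subsection{Main result}

\paragraph{Framework.}
Let $(\mathcal F_i)_{i\ge0}$ be a filtration and $(\mathcal H,\Sigma)$ a measurable space of predictors. For $i\ge1$, let $X_i(h)$ be real-valued and $\mathcal F_i\otimes\Sigma$-measurable. We write $\E_{i-1}$ for integration against a fixed, jointly measurable version of the conditional law of $X_i(h)$ given $\mathcal F_{i-1}$. The only moment assumption is $\E_{i-1}|X_i(h)|<\infty$. Set
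\[
M_m(h)=\sum_{i=1}^m\big(X_i(h)-\E_{i-1}X_i(h)\big),\qquad
[\phi]_m(h)=\sum_{i=1}^m\phi(X_i(h)),\qquad
\langle\psi\rangle_m(h)=\sum_{i=1}^m\E_{i-1}\psi(X_i(h)).
\]
Martingale differences are the case $\E_{i-1}X_i=0$. Allowing uncentred $X_i$ makes $[\phi]_m$ observable in applications. Posteriors range over the distributions $Q$ for which $M_m$ is $Q$-integrable.

\paragraph{Main result.}
The first part below is the usual argument, stated for a general triple. The second part is our contribution.

\begin{theorem}\label{th:main}
There is a universal constant $C$ such that, for every data-free prior $P$ and every $\delta\in(0,1)$, the following hold.
\begin{enumerate}
\item[(i)] Fix an admissible triple $(\lambda,\phi,\psi)$. With probability at least $1-\delta$, for all $m\ge1$ and all $Q$,
\[
M_m(Q)\le\frac{\KL(Q,P)+\log(1/\delta)}\lambda+[\phi]_m(Q)+\langle\psi\rangle_m(Q).
\]
\item[(ii)] With probability at least $1-\delta$, for all $m\ge1$, all $Q$ and \emph{all} admissible triples $(\lambda,\phi,\psi)$,
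\begin{equation}\label{eq:main}
M_m(Q)\le\frac{K+C\sqrt K}\lambda+[\phi]_m(Q)+\langle\psi\rangle_m(Q),
\end{equation}
where $K=\KL(Q,P)+\log(1/\delta)+2\log(2+|\log\lambda|)$.
\end{enumerate}
\end{theorem}
The proof is in Section~\ref{sec:proofmain}. Two-sided bounds follow by applying the theorem to $X$ and to $-X$, each at level $\delta/2$.

\paragraph{Analysis of the bound.}
The doubly logarithmic term in $K$ is the familiar cost of tuning $\lambda$ over an unbounded range. The term $C\sqrt K$ is the whole cost of choosing the functions $\phi$ and $\psi$. It involves neither the sample size nor the range or the moments of the increments. Our proof gives a large value of $C$, so part (i) remains preferable for numerical certificates at moderate $K$.

Some shape constraint on the penalties is needed in (ii). Take $\lambda=1$ and iid $X_i$ uniform on $[-\frac12,\frac12]$. At the unobserved points of this interval put $\phi=x-\log(1+x)$ and $\psi=0$. Everywhere else put $\phi=0$ and $\psi=e^x-1-x$. These nonconvex functions satisfy \eqref{eq:adm} and give $[\phi]_m=\langle\psi\rangle_m=0$. If they were allowed, \eqref{eq:main} would say that a centred random walk is bounded above.

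\paragraph{Comparison with literature.}
The choice $\phi=\psi=\lambda x^2/2$ in (i) gives \eqref{eq:hg}. Its refinement by Delyon's inequality and the Bernstein bound of \citet{seldin} correspond to other triples (Appendix~\ref{app:triples}). Part (ii) competes with all of them on one event.

It also competes with the triple $\phi=\psi=H(\lambda\,\cdot)/\lambda$, where $H$ is the Huber function: $H(x)=x^2/2$ for $|x|\le1$ and $H(x)=|x|-\frac12$ otherwise. This penalty is never larger than the one in \eqref{eq:hg}, and it has a finite mean for every integrable increment. Section~\ref{sec:cor} shows that the gain over quadratic penalties can be an unbounded factor even when variances are finite.

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proofmain}

The core of the proof is a deterministic lemma, proved in Appendix~\ref{app:key}.

\begin{lemma}\label{l:key}
There is a universal constant $C_0$ with the following property. For each $\eta\in(0,\frac12]$, with $\theta=1-\eta$, there is a distribution $\Pi_\eta$ of a jointly measurable random function $f:\R\to\R$ such that the following holds. For every admissible triple $(1,\phi,\psi)$ and all points $x_1,\dots,x_m\in\R$, some distribution $\Gamma$ satisfies
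\begin{align}
\E_{f\sim\Gamma}\,e^{f(x)}&\le1+\theta\big(x+\psi(x)\big)\qquad\text{for all }x\in\R,\label{eq:keya}\\
\sum_{i=1}^m\E_{f\sim\Gamma}f(x_i)-\KL(\Gamma,\Pi_\eta)&\ge\theta\sum_{i=1}^m\big(x_i-\phi(x_i)\big)-\frac{C_0}\eta.\label{eq:keyb}
\end{align}
\end{lemma}

We use two properties of an admissible triple $(\lambda,\phi,\psi)$. First, the rescaled triple $(1,\lambda\phi(\cdot/\lambda),\lambda\psi(\cdot/\lambda))$ is admissible. Second, $(\lambda',\phi,\psi)$ is admissible for every $0<\lambda'\le\lambda$, because $y^s\le1-s+sy$ for $y\ge0$ and $s\in[0,1]$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Write $D_m=M_m-[\phi]_m-\langle\psi\rangle_m$. We need only consider posteriors for which the right-hand side of the bound is finite. For a measurable $f:\R\to\R$, define
\[
\xi_i(h,\lambda,f)=\exp\Big(f(\lambda X_i(h))+1-\E_{i-1}e^{f(\lambda X_i(h))}\Big),
\]
with $e^{-\infty}=0$. Since $ae^{1-a}\le1$ for all $a\ge0$, we have $\E_{i-1}\xi_i\le1$. By Tonelli's theorem, every data-free mixture of the products $\prod_{i\le m}\xi_i$ is a nonnegative supermartingale.

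\emph{Part (i).} Define $f$ by $f(\lambda x)=\lambda(x-\phi(x))$. By \eqref{eq:adm}, $\prod_{i\le m}\xi_i\ge e^{\lambda D_m(h)}$. Lemma~\ref{l:ville} gives $\E_Pe^{\lambda D_m}\le1/\delta$ for all $m$, with probability at least $1-\delta$. Lemma~\ref{l:dv} concludes.

\emph{Part (ii).} For integers $n\ge2$ and $k\in\mathbb Z$, let
\[
Z^{n,k}_m(h)=\E_{f\sim\Pi_{1/n}}\prod_{i=1}^m\xi_i(h,e^{k/n},f),\qquad
w_{n,k}=\frac{\varpi(\lfloor k/n\rfloor)}{n^2(n-1)},\qquad
\varpi(j)=\frac1{2(|j|+1)(|j|+2)}.
\]
The weights $w_{n,k}$ sum to $3/4$. Apply Lemma~\ref{l:ville} to $\sum_{n,k}w_{n,k}\E_PZ^{n,k}_m$. With probability at least $1-\delta$,
\begin{equation}\label{eq:event}
\E_{h\sim P}Z_m^{n,k}(h)\le\frac1{\delta w_{n,k}}\qquad\text{for all }m,n,k.
\end{equation}
This event involves no triple, and the rest of the argument is deterministic.

Take any $m$, $Q$ and admissible $(\lambda,\phi,\psi)$. Note that $K\ge2\log2>1$. Put
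\[
n=\lceil\sqrt K\rceil\ge2,\qquad\theta=1-1/n,\qquad k=\lfloor n\log\lambda\rfloor,\qquad\lambda'=e^{k/n}\in[\theta\lambda,\lambda].
\]
Fix $h$ with $\langle\psi\rangle_m(h)<\infty$. Apply Lemma~\ref{l:key} with $\eta=1/n$ to the triple $(1,\lambda'\phi(\cdot/\lambda'),\lambda'\psi(\cdot/\lambda'))$ and the points $x_i=\lambda'X_i(h)$. Keeping the resulting $\Gamma$ fixed, integrate \eqref{eq:keya} against the conditional law of $\lambda'X_i(h)$:
\[
\E_{f\sim\Gamma}\big[\E_{i-1}e^{f(\lambda'X_i(h))}-1\big]\le\theta\lambda'\,\E_{i-1}\big[X_i(h)+\psi(X_i(h))\big].
\]
Lemma~\ref{l:dv} for the pair $(\Gamma,\Pi_{1/n})$, together with \eqref{eq:keyb}, now gives
\begin{equation}\label{eq:inner}
\log Z^{n,k}_m(h)\ge\theta\lambda'D_m(h)-C_0n.
\end{equation}
This also holds trivially when $\langle\psi\rangle_m(h)=\infty$. It is a pointwise inequality, so $\Gamma$ need not depend measurably on $h$.

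Apply Lemma~\ref{l:dv} again, to $(Q,P)$ and $\Phi=\theta\lambda'D_m$. With \eqref{eq:event} and \eqref{eq:inner}, we get
\[
\theta\lambda'D_m(Q)\le\KL(Q,P)+\log\frac1{\delta w_{n,k}}+C_0n.
\]
Since $\lfloor k/n\rfloor=\lfloor\log\lambda\rfloor$, we have $1/w_{n,k}\le3n^3(2+|\log\lambda|)^2$. Also $\log(3n^3)\le3n$, so the right-hand side is at most $K+C_1n$ with $C_1=C_0+3$.

If $D_m(Q)\le0$ there is nothing to prove. Otherwise use $\theta\lambda'\ge\theta^2\lambda$, $\theta^{-2}\le1+6/n$ and $\sqrt K\le n\le2\sqrt K$:
\[
\lambda D_m(Q)\le(1+6/n)(K+C_1n)\le K+(6+8C_1)\sqrt K.\qedhere
\]
\end{proof}

\subsection{Corollaries: parameter-free bounds and batch learning}\label{sec:cor}

The best bound in hindsight at complexity $\kappa$ is
\[
\mathcal B_m(Q,\kappa)=\inf\Big\{\frac\kappa\lambda+[\phi]_m(Q)+\langle\psi\rangle_m(Q):(\lambda,\phi,\psi)\text{ admissible}\Big\}.
\]
It is concave in $\kappa$.

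\begin{corollary}\label{cor:free}
There is a universal constant $C'$ such that the following holds on the event of Theorem~\ref{th:main}(ii). For all $m$ and $Q$, and every concave, possibly data-dependent $F:(0,\infty)\to(0,\infty)$ with $F\ge\mathcal B_m(Q,\cdot)$,
\[
M_m(Q)\le\Big(1+\frac{C'}{\sqrt\kappa}\Big)F(\kappa)\qquad\text{whenever}\quad\kappa\ge\KL(Q,P)+\log\frac1\delta+2\log\big(2+|\log F(1)|\big).
\]
\end{corollary}
The proof is in Appendix~\ref{app:cor}. Provided they are positive and finite, one may take for $F$ the function $\mathcal B_m(Q,\cdot)$ itself or either of the following closed forms, derived in Appendix~\ref{app:triples}.

\paragraph{Every moment order.} For any $p\in(1,2]$, with $q=p/(p-1)$,
\begin{equation}\label{eq:p}
F(\kappa)=(q\kappa)^{1/q}\Big(\E_{h\sim Q}\sum_{i=1}^m\big(|X_i(h)|^p+\E_{i-1}|X_i(h)|^p\big)\Big)^{1/p}.
\end{equation}
For $p=2$ this is the right-hand side of \eqref{eq:hg} at complexity $\kappa$, optimised in $\lambda$.

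\paragraph{Bernstein's inequality without a range.} For martingale differences,
\begin{equation}\label{eq:bern}
F(\kappa)=\sqrt{2\kappa\langle M\rangle_m(Q)}+T_m(Q,\kappa/3),\qquad
T_m(Q,s)=\inf_{t>0}\Big\{st+\E_{h\sim Q}\sum_{i=1}^m(X_i(h)-t)_+\Big\}.
\end{equation}
For a Dirac posterior and an integer $s$, the term $T_m(Q,s)$ is the sum of the $s$ largest positive parts of the observed increments. In general $T_m(Q,s)\le\sqrt{s[M]_m(Q)}$, because $(x-t)_+\le x^2/(4t)$.

If the observed increments are at most $t>0$, then $T_m(Q,\kappa/3)\le\kappa t/3$. This gives the classical constants $\sqrt2$ and $1/3$ with no boundedness assumption. For a single martingale, \citet{zl} proved a related inequality with the observed maximum and larger constants. The mean estimator of \citet{lv} similarly discounts $\frac13\log(1/\delta)$ observations.

To see the gain over quadratic penalties, take a Dirac posterior with one increment equal to $A>0$. Suppose that the other squared increments and $\langle M\rangle_m$ add up to at most $A^2/\kappa$. Then \eqref{eq:bern} is at most $3A$. At the same complexity, \eqref{eq:hg} and its refinement by Delyon's inequality are at least $A\sqrt{2\kappa/3}$ for every $\lambda$.

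\paragraph{Batch learning.}
Let $(z_i)$ be iid with law $\mu$, and let $\ell(h,z)$ be a real-valued loss that is $\mu$-integrable for each $h$. Write $R(h)=\E_{z\sim\mu}\ell(h,z)$ and $R_m(h)=\frac1m\sum_{i\le m}\ell(h,z_i)$. Fix a data-free centring $c(h)$, for instance $c=0$. Taking $X_i(h)=c(h)-\ell(h,z_i)$ in Theorem~\ref{th:main} gives the following.

\begin{corollary}\label{cor:batch}
With probability at least $1-\delta$, for all $m$, all $Q$ and all admissible triples,
\[
\E_{h\sim Q}[R(h)-R_m(h)]\le\frac{K+C\sqrt K}{\lambda m}+\E_{h\sim Q}\Big[\frac1m\sum_{i=1}^m\phi\big(c(h)-\ell(h,z_i)\big)+\E_{z\sim\mu}\psi\big(c(h)-\ell(h,z)\big)\Big].
\]
\end{corollary}
On the right-hand side, only the $\psi$ term is unobserved. The learner may minimise the bound jointly over the posterior and over all triples for which that term can be controlled.

\citet[Section 4.3.1]{cwr} asked for a closed-form, time-uniform bound under a $p$-th moment alone, with $1<p<2$. The triple $\phi=\psi=\lambda^{p-1}|x|^p/p$ provides one. For fixed $p$ and $\lambda$, the elementary part (i) already suffices for this.

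\section{Optimality of the bound}\label{sec:opt}

\paragraph{Framework.}
Call an instance \emph{elementary} if $\mathcal H=\{1,\dots,N\}$, the prior is uniform, and the $X_i(h)$ are centred, take finitely many values, and are iid over both $i$ and $h$. Our lower bounds use only such instances.

\paragraph{Definitions.}
Fix arbitrary penalties $\phi_1,\dots,\phi_d,\psi_1,\dots,\psi_d$. For $\kappa>0$ and $u,v\in(0,\infty)^d$, say that $Q$ \emph{meets the budget} $(\kappa,u,v)$ at time $m$ if
\[
\KL(Q,P)\le\kappa,\qquad[\phi_j]_m(Q)\le u_j,\qquad\langle\psi_j\rangle_m(Q)\le v_j\qquad(1\le j\le d).
\]
With $\inf\emptyset=\infty$, define
\[
B(\kappa,u,v)=\inf\Big\{\frac\kappa\lambda+a\cdot u+b\cdot v:\ a,b\in[0,\infty)^d,\ \Big(\lambda,\sum_ja_j\phi_j,\sum_jb_j\psi_j\Big)\text{ admissible}\Big\}.
\]

\paragraph{Main results.}
The first theorem identifies the best bound that a given list of moments allows.

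\begin{theorem}\label{th:complete}
Let $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] On the event of Theorem~\ref{th:main}(ii), the following holds for all lists of penalties and all budgets with $B(\kappa,u,v)<\infty$. Every $Q$ that meets the budget at time $m$ satisfies
\[
M_m(Q)\le\Big(1+\frac{C'}{\sqrt{\bar\kappa}}\Big)\frac{\bar\kappa}\kappa\,B(\kappa,u,v),\qquad
\bar\kappa=\kappa+\log\frac1\delta+2\log\big(2+|\log B(1,u,v)|\big).
\]
\item[(ii)] For every list, every budget and every $y<B(\kappa,u,v)$, there are an elementary instance and a time $m$ such that, with probability greater than $\delta$, some $Q$ meets the budget and has $M_m(Q)>y$.
\item[(iii)] If $\phi,\psi$ are penalties and $(\lambda,\phi,\psi)$ is not admissible, then the conclusion of Theorem~\ref{th:main}(i) fails on some elementary instance.
\end{enumerate}
\end{theorem}

The second theorem shows that the cost of adaptation has the right order.

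\begin{theorem}\label{th:price}
For every $\delta\in(0,1)$ and every sufficiently large $N$, there are an elementary instance with $N$ predictors and a time $m$ with the following property. With probability greater than $\delta$, there are a Dirac posterior $Q$ and an admissible triple $(1,\phi,\psi)$ such that
\[
M_m(Q)\ge\KL(Q,P)+\frac1{50}\sqrt{\KL(Q,P)}+[\phi]_m(Q)+\langle\psi\rangle_m(Q).
\]
\end{theorem}

\paragraph{Analysis of the bounds.}
By Theorem~\ref{th:complete}(ii), every guarantee that depends only on the budget is at least $B(\kappa,u,v)$, whatever its form or its proof. By part (i), our single inequality attains $(1+o(1))B(\kappa,u,v)$ as soon as $\kappa$ dominates the confidence term and the doubly logarithmic term. The constant $C'$ depends neither on the penalties nor on their number. The statement does not cover bounds that use more information, such as another divergence or the value of $m$.

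In Theorem~\ref{th:price} we have $\KL(Q,P)=\log N$ and $K=\log N+\log(4/\delta)$. Hence $C\sqrt K$ in \eqref{eq:main} cannot be replaced by $o(\sqrt K)$, even for iid data, a single time and $\lambda=1$.

\paragraph{Comparison with literature.}
The proof of Theorem~\ref{th:complete} combines convex duality with the exponential tilting used for large deviation lower bounds. The proof of Theorem~\ref{th:price} is a counting argument in the manner of \citet{shtarkov}, run over about $\sqrt{\log N}$ geometrically spaced jump sizes.

\subsection{Proof of Theorem~\ref{th:complete}}

\begin{proof}
Let $\Lambda(\rho)=\rho\log\rho-\rho+1\ge0$. Since $e^z-1=\sup_{\rho>0}\{\rho z-\Lambda(\rho)\}$, condition \eqref{eq:adm} is equivalent to
\begin{equation}\label{eq:dual}
(\rho-1)x\le\Lambda(\rho)/\lambda+\rho\phi(x)+\psi(x)\qquad\text{for all }x\in\R,\ \rho>0.
\end{equation}

\emph{Part (i).} Taking $x=1$ and $\rho=2$ in \eqref{eq:dual} shows that the vector $(1/\lambda,a,b)$ stays away from $0$. Hence $B>0$. The function $F=B(\cdot,u,v)$ is concave and dominates $\mathcal B_m(Q,\cdot)$. Apply Corollary~\ref{cor:free} at $\bar\kappa$, and use $F(\bar\kappa)\le(\bar\kappa/\kappa)F(\kappa)$.

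\emph{Part (ii), duality.} A \emph{plan} is a finite list $(x_l,r_l,\rho_l)_{l\ge1}$ with $x_l\in\R$ and $r_l,\rho_l>0$. Its \emph{gain} is $\sum_lr_l(\rho_l-1)x_l$. Its \emph{cost} is the vector
\[
\sum_lr_l\Big(\Lambda(\rho_l),\ \big(\rho_l\phi_j(x_l)\big)_{j\le d},\ \big(\psi_j(x_l)\big)_{j\le d}\Big)\in[0,\infty)^{1+2d}.
\]
For $z\in(0,\infty)^{1+2d}$, let $V(z)\ge0$ be the supremum of the gains of the plans whose cost is at most $z$ in every coordinate. Plans can be rescaled and concatenated, so $V$ is nondecreasing, positively homogeneous and concave.

We claim that $V(z_0)\ge B(\kappa,u,v)$ for $z_0=(\kappa,u,v)$. We may assume $V(z_0)<\infty$. Then $V$ is finite on the open orthant and has a supergradient $\pi=(\pi_0,a,b)$ at $z_0$. Homogeneity gives $V(z_0)=\pi\cdot z_0$. Therefore $0\le V(z)\le\pi\cdot z$ for all $z$, and in particular $\pi\ge0$.

Let $z$ decrease to the cost of a one-element plan. This yields \eqref{eq:dual} for the triple $(1/(\pi_0+\epsilon),\sum_ja_j\phi_j,\sum_jb_j\psi_j)$, for every $\epsilon>0$. Thus $B(\kappa,u,v)\le V(z_0)+\epsilon\kappa$, which proves the claim. After shrinking the $r_l$ slightly, we obtain a plan with gain greater than $y$ and cost strictly below $z_0$ in every coordinate.

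\emph{Part (ii), realising a plan.} For large $m$, define two laws on labels by $\mu(l)=r_l/m$ and $\mu'(l)=\rho_lr_l/m$ for $l\ge1$, with the remaining mass on the label $0$. Put
\begin{equation}\label{eq:x0}
x_0=-\frac{\sum_{l\ge1}r_lx_l}{m-\sum_{l\ge1}r_l},
\end{equation}
so that $x_J$ is centred when $J\sim\mu$. We have $x_0=O(1/m)$, and penalties are $o(|x|)$ at $0$. Hence, as $m\to\infty$, the quantities
\begin{equation}\label{eq:limits}
m\E_{\mu'}x_J\qquad\text{and}\qquad m\Big(\KL(\mu',\mu),\ \big(\E_{\mu'}\phi_j(x_J)\big)_j,\ \big(\E_\mu\psi_j(x_J)\big)_j\Big)
\end{equation}
converge to the gain and the cost of the plan. Fix $m$ large enough that they satisfy the same strict inequalities.

Draw iid labels $J_i(h)\sim\mu$ and let $X_i(h)=x_{J_i(h)}$. Let $Q(h)$ be proportional to $W_h=\prod_{i\le m}\mu'(J_i(h))/\mu(J_i(h))$. The $W_h$ are iid and bounded, with mean $1$. Writing $\bar W=\frac1N\sum_hW_h$, we have
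\[
\KL(Q,P)=\frac1{N\bar W}\sum_hW_h\log W_h-\log\bar W.
\]
By the law of large numbers, as $N\to\infty$, the quantities $M_m(Q)$, $\KL(Q,P)$, $[\phi_j]_m(Q)$ and $\langle\psi_j\rangle_m(Q)$ converge almost surely to those in \eqref{eq:limits}. A large $N$ proves (ii).

\emph{Part (iii).} Choose $(x,\rho)$ violating \eqref{eq:dual}, and realise the plan $(x,r,\rho)$ as above. With probability as close to $1$ as we wish, $M_m(Q)-\KL(Q,P)/\lambda-[\phi]_m(Q)-\langle\psi\rangle_m(Q)$ is at least $r/2$ times the size of the violation. For large $r$ this exceeds $\log(1/\delta)/\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:price}}

\begin{proof}
\emph{The instance.} Let $\kappa=\log N$ and $n=\lfloor\sqrt\kappa/7\rfloor$. There are at least $4^n/(2n+1)$ subsets of $\{1,\dots,2n\}$ of size $n$, and the sums of their elements take $n^2+1$ values. Since $\log4>1.35$, for large $n$ there is a family $\mathcal S$ of at least $e^{1.35n}$ such subsets with a common sum $\varsigma\le2n^2$.

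For $1\le j\le2n$, put
\[
s_j=\alpha+2\pi j,\qquad x_j=3(e^{s_j}-1),\qquad r_j=e^{-3s_j-2}.
\]
Here $\alpha\ge0$ is chosen so that, for all $A\in\mathcal S$,
\[
\Theta:=\sum_{j\in A}(3s_j+2)=3\alpha n+6\pi\varsigma+2n=\kappa+1.3n.
\]
This is possible because $6\pi\varsigma+2n\le40n^2\le\kappa$. Both $r=\sum_jr_j$ and $\sum_jr_jx_j$ are at most $\frac12$. Let $X_i(h)$ equal $x_j$ with probability $r_j/m$, and equal the value $x_0$ of \eqref{eq:x0} otherwise. Then $-1/m\le x_0<0$.

For $A\in\mathcal S$, let $\mathcal E_A(h)$ be the event that, among $X_1(h),\dots,X_m(h)$, each $x_j$ with $j\in A$ occurs exactly once and all other values equal $x_0$. For large $m$,
\[
\mathbb P(\mathcal E_A(h))=\frac{m!}{(m-n)!\,m^n}\,e^{-\Theta}(1-r/m)^{m-n}\ge\tfrac12e^{-\Theta}.
\]
For fixed $h$ these events are disjoint, so their union has probability at least $e^{0.05n}/(2N)$. By independence over $h$, some $\mathcal E_A(h)$ occurs with probability at least $1-\exp(-e^{0.05n}/2)$. This exceeds $\delta$ for large $N$.

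\emph{The triple.} Let $\chi(s)=1+\cos s$ on $[-\pi,\pi]$, and $\chi=0$ elsewhere. Given $A$, set
\[
\Psi(s)=3s+\sum_{j\in A}\chi(s-s_j),\qquad
g(x)=\begin{cases}x,&x\le0,\\ \Psi(\log(1+x/3)),&x>0.\end{cases}
\]
The bumps do not overlap and they vanish near $0$. So $g$ is $C^1$ and piecewise $C^2$, with $g(0)=0$ and $g'(0)=1$. Moreover $2\le\Psi'\le4$ and $|\Psi''|\le1$. For $x>0$, it follows that
\[
g''=\frac{\Psi''-\Psi'}{(3+x)^2}\le0,\qquad(e^g)''=e^g\,\frac{\Psi''-\Psi'+(\Psi')^2}{(3+x)^2}\ge0.
\]
Thus $\phi=x-g$ and $\psi=e^g-1-x$ are penalties, and $(1,\phi,\psi)$ satisfies \eqref{eq:adm} with equality.

The product $r_je^{g(x_j)}$ equals $1$ for $j\in A$ and $e^{-2}$ for $j\notin A$. Also $e^{x_0}-1\le0$. Hence, on $\mathcal E_A(h)$,
\begin{align*}
M_m(h)-[\phi]_m(h)-\langle\psi\rangle_m(h)&=\sum_{i=1}^mg(X_i(h))-m\,\E\big[e^{g(X_1(h))}-1\big]\\
&\ge\Theta-1-n(1+e^{-2})\ \ge\ \kappa+0.16n-1.
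\end{align*}
For large $N$ this is at least $\kappa+\sqrt\kappa/50$. Take $Q$ to be the Dirac mass at $h$.
\end{proof}

\section{Online PAC-Bayes learning with adaptive penalties}\label{sec:online}

\paragraph{Framework.}
As in \citet[Section 3]{hg}, the prior $P_i$ at step $i$ may now be any $\mathcal F_{i-1}$-measurable kernel, and each step has its own posterior $Q_i$. We require $X_i-\E_{i-1}X_i$ to be $Q_i$-integrable.

\begin{theorem}\label{th:online}
With probability at least $1-\delta$, for all $m$, all $Q_1,\dots,Q_m$ and all admissible triples,
\[
\sum_{i=1}^m\E_{h\sim Q_i}\big[X_i(h)-\E_{i-1}X_i(h)\big]\le\frac{K+C\sqrt K}\lambda+\sum_{i=1}^m\E_{h\sim Q_i}\big[\phi(X_i(h))+\E_{i-1}\psi(X_i(h))\big],
\]
where $K=\sum_{i\le m}\KL(Q_i,P_i)+\log(1/\delta)+2\log(2+|\log\lambda|)$.
\end{theorem}
The online bound of \citet{hg} concerns $X_i(h)=\E_{i-1}\ell(h,z_i)-\ell(h,z_i)$ and one quadratic triple fixed in advance.

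\begin{proof}
In the proof of Theorem~\ref{th:main}(ii), replace $\E_PZ_m^{n,k}$ by
\[
\E_{f\sim\Pi_{1/n}}\prod_{i=1}^m\E_{h\sim P_i}\xi_i(h,e^{k/n},f)=\E_{(h_i)\sim P_1\otimes\dots\otimes P_m}\ \E_{f\sim\Pi_{1/n}}\prod_{i=1}^m\xi_i(h_i,e^{k/n},f).
\]
Since $P_i$ is predictable, each factor on the left has conditional mean at most $1$. So this process is a supermartingale, and \eqref{eq:event} holds for it. The derivation of \eqref{eq:inner} applies to each tuple $(h_1,\dots,h_m)$, with $x_i=\lambda'X_i(h_i)$. Conclude as before, applying Lemma~\ref{l:dv} to $\bigotimes_iQ_i$ and $\bigotimes_iP_i$.
\end{proof}

\section{Application to the multi-armed bandit problem}\label{sec:bandit}

\paragraph{Framework.}
We use the setting of \citet[Section 4]{hg}. The set of arms $\mathcal A$ is finite. At round $i$ an arm $A_i$ is drawn from a predictable policy $\pi_i$ with $\min_a\pi_i(a)\ge\varepsilon_i>0$. The reward vectors $R_i$ are iid, each independent of the past and of $A_i$, and $\E R_i(a)^2\le\sigma^2$ for some $\sigma>0$.

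\paragraph{Definitions.}
Let $a^*$ be a best arm and $R_i^a=R_i(a)\mathbf 1\{A_i=a\}/\pi_i(a)$. The gap $\Delta(a)=\E[R_1(a^*)-R_1(a)]$ is estimated by $\hat\Delta_m(a)=\frac1m\sum_{i\le m}(R_i^{a^*}-R_i^a)$. With $Y_i=|R_i(A_i)|/\pi_i(A_i)$, define the observable function
\[
F_m(\kappa)=2\sigma\Big(\kappa\sum_{i=1}^m\varepsilon_i^{-1}\Big)^{1/2}+\inf_{t>0}\Big\{\frac{\kappa t}3+\sum_{i=1}^m(Y_i-t)_+\Big\}.
\]

\begin{corollary}
Let $\kappa_m=\log(2|\mathcal A|/\delta)+2\log(2+|\log F_m(1)|)$. With probability at least $1-\delta$, for all $m$ and all $Q$,
\[
|\Delta(Q)-\hat\Delta_m(Q)|\le\Big(1+\frac{C'}{\sqrt{\kappa_m}}\Big)\frac{F_m(\kappa_m)}m.
\]
\end{corollary}

\begin{proof}
The variables $X_i(a)=\pm(R_i^{a^*}-R_i^a)$ have conditional mean $\pm\Delta(a)$. They satisfy $|X_i(a)|\le Y_i$ and $\E_{i-1}X_i(a)^2\le2\sigma^2/\varepsilon_i$. The hinge triples of Appendix~\ref{app:triples} therefore give $F_m\ge\mathcal B_m(Q,\cdot)$. Apply Corollary~\ref{cor:free} to each sign at level $\delta/2$, with the uniform prior, for which $\KL(Q,P)\le\log|\mathcal A|$.
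\end{proof}

\citet{hg} control the empirical variance by Markov's inequality. This restricts their bandit bound to a single time and introduces a factor $\sqrt{|\mathcal A|/\delta}$, and they ask for a finer treatment. The bound above holds at all times. Heavy tails enter it only through a term that is at most the sum of the $\lceil\kappa_m/3\rceil$ largest observed $Y_i$.

\section{Conclusion}

For integrable martingales, the convex penalties that give valid PAC-Bayes bounds are exactly those satisfying \eqref{eq:adm}. All these bounds hold together at an additive cost of exact order $\sqrt K$, and their infimum is first-order optimal under any finite list of convex moment constraints. We have not determined the best constant in front of $\sqrt K$. A small explicit value would make the adaptive bound usable as a numerical certificate.

\appendix

\section{Admissible triples and previous results}\label{app:triples}

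Enlarging $\phi$ or $\psi$ preserves \eqref{eq:adm}. We use this without further mention.

\paragraph{Quadratic triples.}
We have $(1+x+x^2/2)(1-x+x^2/2)\ge1$ and $0<1-x+x^2/2\le e^{-x+x^2/2}$. Together they give $e^{x-x^2/2}\le1+x+x^2/2$. So $(\lambda,\lambda x^2/2,\lambda x^2/2)$ is admissible, and Theorem~\ref{th:main}(i) yields \eqref{eq:hg}. The inequality $e^{x-x^2/6}\le1+x+x^2/3$ of \citet{delyon} says that $(\lambda,\lambda x^2/6,\lambda x^2/3)$ is admissible.

\paragraph{Huber and power triples.}
We check that $e^{x-H(x)}\le1+x+H(x)$. For $|x|\le1$ this is the quadratic case. For $x>1$ it reads $e^{1/2}\le2x+\frac12$, and for $x<-1$ it reads $e^{2x+1/2}\le\frac12$. Both hold.

For $p\in(1,2]$ we have $H(x)\le|x|^p/p$. This is clear for $|x|\le1$, and for $|x|>1$ it follows from Young's inequality $|x|\le|x|^p/p+1/q$ with $q\ge2$. So $\phi=\psi=\lambda^{p-1}|x|^p/p$ is admissible. The constant $1/p$ is the one in the influence function of \citet{chen}. The identity $\inf_\lambda\{\kappa/\lambda+\lambda^{p-1}S/p\}=(q\kappa)^{1/q}S^{1/p}$ gives \eqref{eq:p}.

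\paragraph{Hinge triples.}
For $t>0$, take
\[
\phi(x)=(x-t)_+,\qquad\psi(x)=\frac{e^{\lambda t}-1-\lambda t}{\lambda t^2}\,x^2.
\]
For $x\le t$, condition \eqref{eq:adm} holds because $(e^y-1-y)/y^2$ is increasing in $y$. For $x>t$, its left side is constant and its right side increases.

When $\lambda t\le1$ we have $\psi\le(e-2)\lambda x^2$. If the increments are at most $t$, then $[\phi]_m=0$, and we recover the Bernstein bound of \citet{seldin}.

When $1/\lambda=1/\beta+t/3$ for some $\beta>0$, we have $\psi\le\beta x^2/2$, since $e^y-1-y\le y^2/(2(1-y/3))$ for $0\le y<3$. With $V=\E_Q\sum_{i\le m}\E_{i-1}X_i^2$, this gives
\[
\mathcal B_m(Q,\kappa)\le\frac\kappa\beta+\frac{\beta V}2+\frac{\kappa t}3+\E_Q\sum_{i=1}^m(X_i-t)_+.
\]
Minimising over $\beta$ and $t$ gives $\sqrt{2\kappa V}+T_m(Q,\kappa/3)$, which is \eqref{eq:bern} for martingale differences.

\section{Proofs}\label{app:proofs}

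\subsection{Proof of Lemma~\ref{l:key}}\label{app:key}

\paragraph{Step 1: the slack.}
Let $L(y)=\log(\eta+\theta e^y)$. This function is increasing, convex and $1$-Lipschitz, with $L(0)=0$ and $L'(0)=\theta$. For $|y|\le1$,
\[
L''(y)=\frac{\eta\theta e^y}{(\eta+\theta e^y)^2}\ge\eta\theta e^{-|y|}\ge\frac\eta6.
\]
Taylor's formula on $[-1,1]$, and convexity outside this interval, give
\begin{equation}\label{eq:slack}
L(y)\ge\theta y+\frac\eta{12}\min(y^2,|y|)\qquad\text{for all }y\in\R.
\end{equation}

\paragraph{Step 2: a regular function between the two penalties.}
Fix an admissible triple $(1,\phi,\psi)$. For $x\ge0$, define
\[
g(x)=\max_{0\le y\le x}\big(y-\phi(y)\big),\qquad G(x)=\max\big(g(x),\log(1+x)\big).
\]
The function $g$ is the concave function $x-\phi(x)$, frozen once it reaches its maximum. It is concave, nondecreasing and $1$-Lipschitz, and $g(0)=0$. Since $1+x+\psi(x)$ increases on $[0,\infty)$, admissibility gives $e^{g(x)}\le1+x+\psi(x)$.

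For $x\le0$, define
\[
E(x)=\min_{x\le y\le0}\big(1+y+\psi(y)\big),\qquad G(x)=\min\big(x,\log E(x)\big).
\]
In the same way, $E$ is convex, nondecreasing and $1$-Lipschitz, with $E(0)=1$ and $E(x)\ge1+x$. Since $y-\phi(y)$ increases on $(-\infty,0]$, admissibility gives $E(x)\ge e^{x-\phi(x)}>0$.

Altogether, for every $x\in\R$,
\begin{equation}\label{eq:G}
x-\phi(x)\le G(x)\le x,\qquad1+x\le e^{G(x)}\le1+x+\psi(x).
\end{equation}

Split $\R$ into $J_1=(-\infty,-\frac12)$, $J_2=[-\frac12,1)$ and $J_3=[1,\infty)$. On each interval $J$ we will construct a prior $\Pi^J$ that depends only on $\eta$, and a distribution $\Gamma^J$, such that
\begin{equation}\label{eq:goal}
\E_{\Gamma^J}e^{f(x)}\le e^{L(G(x))}\ \ \text{for }x\in J,\qquad
\sum_{i:\,x_i\in J}\big(\E_{\Gamma^J}f(x_i)-\theta G(x_i)\big)\ge\KL(\Gamma^J,\Pi^J)-\frac{C_J}\eta,
\end{equation}
with $C_J$ universal. We then take $\Pi_\eta$ and $\Gamma$ to be the products over the three intervals. The divergences add up, and \eqref{eq:G} turns \eqref{eq:goal} into \eqref{eq:keya} and \eqref{eq:keyb}.

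\paragraph{Step 3: the left tail $J_1$.}
Let $\varepsilon=\eta/80$ and $a=\log(1/\varepsilon)>1$. The map $s\mapsto E(-as)/a$ is convex and $1$-Lipschitz from $[0,1]$ to $[0,1]$. Let $\nu\in\mathcal N_{\varepsilon/a}$ be its approximation from Lemma~\ref{l:bron}. Define
\[
\tilde U(x)=\begin{cases}\min\big(e^x,(a\,\nu(-x/a))_+\big),&-a\le x\le0,\\0,&x<-a,\end{cases}
\qquad f=\log(\eta+\theta\tilde U).
\]
With $U=e^G=\min(e^x,E)$, we have $U-\varepsilon\le\tilde U\le U$. In particular $f\le L(G)$.

The function $U\mapsto\eta+\theta U-U^\theta$ is nonincreasing on $(0,1]$, and $U\le e^{-1/2}$ on $J_1$. By \eqref{eq:slack},
\[
\eta+\theta U-U^\theta\ge e^{L(-1/2)}-e^{-\theta/2}\ge e^{-1/2}\frac\eta{48}\ge\varepsilon.
\]
Hence $e^f\ge U^\theta$, that is, $f\ge\theta G$ on $J_1$.

The function $f$ is determined by $\nu$. Let $\Pi^{J_1}$ be its law when $\nu$ is uniform on $\mathcal N_{\varepsilon/a}$, and let $\Gamma^{J_1}$ be the Dirac mass at our $f$. The divergence is at most $C_B\sqrt{a/\varepsilon}\le C_B/\varepsilon=80C_B/\eta$. This proves \eqref{eq:goal} on $J_1$.

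\paragraph{Step 4: the centre $J_2$.}
Let $W$ be a two-sided standard Brownian motion and $\sigma^2=\eta/24$. Let $\Pi^{J_2}$ and $\Gamma^{J_2}$ be the respective laws of
\[
x\mapsto\theta x+\sigma W(x|x|)\qquad\text{and}\qquad x\mapsto\theta G(x)+\sigma W(x|x|).
\]
Under $\Gamma^{J_2}$ we have $\E f(x)=\theta G(x)$ and $\E e^{f(x)}=\exp(\theta G(x)+\eta x^2/48)$. On $J_2$, \eqref{eq:G} gives $|x|/2\le|G(x)|\le1$. So \eqref{eq:slack} yields $\E e^{f(x)}\le e^{L(G(x))}$.

By the Cameron--Martin formula, shifting $W$ by an absolutely continuous function $\zeta$ with $\zeta(0)=0$ has divergence $\frac12\int(\zeta')^2$. Put $r(x)=x-G(x)$, which is Lipschitz on $J_2$ and vanishes at $0$. The substitution $s=x|x|$ gives
\[
\KL(\Gamma^{J_2},\Pi^{J_2})=\frac{\theta^2}{4\sigma^2}\int_{J_2}\frac{r'(x)^2}{|x|}\,dx\le\frac6\eta\int_{J_2}\frac{r'(x)^2}{|x|}\,dx.
\]
To bound the integral, let $w$ be nondecreasing and $1$-Lipschitz on $[0,1]$, with $0\le w(x)\le x^2/2$. Integration by parts gives
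\begin{equation}\label{eq:energy}
\int_0^1\frac{w'(x)^2}x\,dx\le\int_0^1\frac{w'(x)}x\,dx=w(1)+\int_0^1\frac{w(x)}{x^2}\,dx\le1.
\end{equation}
On $[0,1]$ this applies directly to $r=\min(x-g,\,x-\log(1+x))$.

For $x\le0$, put $u=e^G-1-x=\min(e^x-1-x,\,E-1-x)$. Then \eqref{eq:energy} applies to $w(x)=u(-x)$. On $[-\frac12,0]$ we have, almost everywhere,
\[
r'=\frac{x+u-u'}{1+x+u},\qquad|x+u|\le|x|,\qquad1+x+u\ge\tfrac12.
\]
So $(r')^2\le8(x^2+(u')^2)$, and this interval contributes at most $8(\frac18+1)=9$ to the integral. The divergence is therefore at most $60/\eta$. This proves \eqref{eq:goal} on $J_2$.

\paragraph{Step 5: the right tail $J_3$.}

\emph{An adaptive partition.} Let $g'$ denote the right derivative of $g$. It is nonincreasing, with values in $[0,1]$. Define $t_0=0$, $\tau_0=1$, $t_{j+1}=t_j+\tau_j$ and
\[
\tau_{j+1}=\begin{cases}2\tau_j,&\text{if $2\tau_j$ divides $t_{j+1}$ and }2\tau_j\,g'(t_{j+1})\le1,\\ \tau_j,&\text{otherwise.}\end{cases}
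\]
By induction, $\tau_j$ is a power of $2$ that divides $t_j$, and $\tau_jg'(t_j)\le1$. In particular, $g$ increases by at most $1$ across each cell $I_j=[t_j,t_{j+1})$. The cells with $j\ge1$ partition $J_3$.

We claim that $j\le9G(t_j)$ for $j\ge1$. Each of the $j$ steps $i\to i+1$ with $i<j$ is of one of three kinds.
\begin{itemize}
\item The width doubles. There are $\log_2\tau_j\le\log_2t_j$ such steps.
\item We have $2\tau_ig'(t_{i+1})>1$. By concavity $g(t_{i+1})-g(t_i)>\frac12$, so there are at most $2g(t_j)$ such steps.
\item Neither holds. Then $t_{i+1}$ is an odd multiple of $\tau_i=\tau_{i+1}$, so $t_{i+2}$ is an even multiple. The next step is therefore of one of the first two kinds.
\end{itemize}
Since $G(t_j)\ge\log2$, we obtain
\[
j\le2\big(\log_2t_j+2g(t_j)\big)+1\le\Big(\frac3{\log2}+4\Big)G(t_j)\le9G(t_j).
\]
The function $G$ is nondecreasing on $J_3$, so $\min(G^2,G)\ge G\log2\ge j/15$ on $I_j$. With $\gamma=\eta/360$, inequality \eqref{eq:slack} gives
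\begin{equation}\label{eq:bonus}
L(G)\ge\theta G+2\gamma j\qquad\text{on }I_j,\quad j\ge1.
\end{equation}

\emph{The test function.} Let $b_j=\lfloor g(t_j)\rfloor$, and for $j\ge1$ let $\varepsilon_j=\min(1,\gamma j)$. The map $s\mapsto g(t_j+s\tau_j)-b_j$ is concave and $1$-Lipschitz from $[0,1]$ to $[0,2]$. Let $\nu_j\in\mathcal N_{\varepsilon_j}$ be its approximation from Lemma~\ref{l:bron}.

Let $1\le j_1<j_2<\cdots$ be the finitely many indices of the cells of $J_3$ that contain at least one $x_i$. Call these cells occupied. Define $\tilde g(x)=b_j+\nu_j((x-t_j)/\tau_j)$ on each occupied cell $I_j$, and $\tilde g=0$ elsewhere. Put
\begin{equation}\label{eq:f3}
f(x)=L\Big(\max\big(\tilde g(x),\log(1+x)\big)\Big),
\end{equation}
and let $\Gamma^{J_3}$ be the Dirac mass at $f$. Since $\tilde g\le g$, we have $f\le L(G)$ on all of $J_3$. On an occupied cell $I_j$, \eqref{eq:bonus} gives $f\ge L(G)-\varepsilon_j\ge\theta G+\gamma j$. Hence
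\begin{equation}\label{eq:earn}
\sum_{i:\,x_i\in J_3}\big(f(x_i)-\theta G(x_i)\big)\ge\gamma\sum_kj_k.
\end{equation}

\emph{The prior.} Let $\omega(i)=1/((i+1)(i+2))$, a distribution on $\{0,1,2,\dots\}$. Start from $\tilde g=0$ and the state $(j,\tau,t,b)=(0,1,0,0)$, and repeat the following.
\begin{enumerate}
\item Draw $d\sim\omega$. If $d=0$, stop.
\item Draw $c_1,c_2,c_3\sim\omega$ independently. Update, in this order,
\[
j\leftarrow j+d,\qquad\tau\leftarrow2^{c_1}\tau,\qquad t\leftarrow\tau\big(\lfloor t/\tau\rfloor+c_2\big),\qquad b\leftarrow b+c_3.
\]
\item Draw $\nu$ uniformly from $\mathcal N_{\varepsilon_j}$. On $[t,t+\tau)$, overwrite $\tilde g(x)$ with $b+\nu((x-t)/\tau)$.
\end{enumerate}
The procedure stops almost surely. Let $\Pi^{J_3}$ be the law of the resulting function \eqref{eq:f3}. It depends only on $\eta$.

\emph{The cost.} Put $j_0=0$ and $d_k=j_k-j_{k-1}\ge1$. The procedure produces our function if its $k$-th round moves the state to $(j_k,\tau_{j_k},t_{j_k},b_{j_k})$ and draws $\nu_{j_k}$, and if it stops after the last occupied cell. The $k$-th move requires $d=d_k$ and integers $c_1,c_2,c_3$ that all lie in $\{0,\dots,d_k\}$:
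\begin{itemize}
\item for $c_1$, because the width at most doubles at each step;
\item for $c_2$, because $\tau_{j_k}$ divides $t_{j_k}$ and $0\le t_{j_k}-t_{j_{k-1}}\le d_k\tau_{j_k}$;
\item for $c_3$, because $g$ increases by at most $1$ across each cell.
\end{itemize}
Each of the four integers therefore has probability at least $(d_k+2)^{-2}$, and the final stop has probability $\frac12$. With $A=C_B+9$,
\begin{align*}
\KL(\Gamma^{J_3},\Pi^{J_3})&\le\log2+\sum_k\Big(8\log(d_k+2)+C_B\varepsilon_{j_k}^{-1/2}\Big)\\
&\le\log2+\sum_kA(1+\log d_k)+C_B\sum_{1\le j\le1/\gamma}(\gamma j)^{-1/2}.
\end{align*}
The last sum is at most $2/\gamma$. For the middle one, apply $1+\log z\le z$ with $z=d_ke^{-\gamma j_k/A}$:
\[
\sum_k\Big(A(1+\log d_k)-\gamma j_k\Big)\le A\sum_k(j_k-j_{k-1})e^{-\gamma j_k/A}\le A\sum_{j\ge1}e^{-\gamma j/A}\le\frac{A^2}\gamma.
\]
Thus
\[
\KL(\Gamma^{J_3},\Pi^{J_3})\le\gamma\sum_kj_k+\log2+\frac{360(2C_B+A^2)}\eta.
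\]
Together with \eqref{eq:earn}, this proves \eqref{eq:goal} on $J_3$ and completes the proof of the lemma.\qed

\subsection{Proof of Corollary~\ref{cor:free}}\label{app:cor}

\begin{proof}
We have $\kappa>1$. Since $F$ is positive and concave on $(0,\infty)$, the value $y=F(\kappa)$ satisfies $F(1)\le y\le\kappa F(1)$. Choose an admissible triple such that, with $S=[\phi]_m(Q)+\langle\psi\rangle_m(Q)$,
\[
\kappa/\lambda+S\le(1+1/\kappa)y.
\]
Then $\lambda\ge\kappa/(2y)\ge1/(2F(1))$. Put $\lambda'=\min(\lambda,\kappa^2/F(1))$. The triple $(\lambda',\phi,\psi)$ is admissible, and $\lambda'F(1)\in[\frac12,\kappa^2]$. Therefore
\[
2+|\log\lambda'|\le2+|\log F(1)|+2\log(2\kappa)\le2\kappa\big(2+|\log F(1)|\big).
\]
The complexity $K$ attached to $\lambda'$ thus satisfies $K\le\kappa+2\log(2\kappa)\le\kappa+3\sqrt\kappa\le4\kappa$. It follows that $K+C\sqrt K\le\kappa+(3+2C)\sqrt\kappa$. Moreover $\kappa/\lambda'\le\kappa/\lambda+y/\kappa$. Applying \eqref{eq:main} to $(\lambda',\phi,\psi)$ gives
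\[
M_m(Q)\le\Big(1+\frac{3+2C}{\sqrt\kappa}\Big)\Big(1+\frac2\kappa\Big)y\le\Big(1+\frac{11+6C}{\sqrt\kappa}\Big)F(\kappa).\qedhere
\]
\end{proof}

\end{document}
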